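\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{natbib}
\setcitestyle{authoryear,open={(},close={)}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}

\title{Why Random Feedback Converges:\\ A Short Proof for Low-Rank Matrix Factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Feedback alignment trains a layered model by sending errors backward through a fixed matrix $C$. For the problem of factoring a matrix $Y$ as $ZW$, \citet{garg2022} introduced a variant, FA*, in which $W$ is kept optimal. They proved that its residual $(Y-ZW)C^T$ tends to zero, and that the squared norm of the residual drops below $\epsilon$ within time $O(1/\epsilon)$. Their proof uses thirteen lemmas. We give a proof in three short steps. The matrix $Z$ moves on a sphere, and its inner product with the fixed matrix $YC^T$ grows at a rate equal to the squared residual, so the squared residual has a finite integral. This gives the whole theorem, with a time bound that is better by a factor of at least $12\kappa^5$, where $\kappa$ is the condition number of the initial $Z$. The same argument shows that discrete FA* converges for every step size. We also give a short proof of their separation between feedback alignment and gradient descent.
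\end{abstract}

\section{Introduction}

To compute a gradient, an early layer of a network needs to know the weights of the later layers. Neurons have no evident way to obtain this information, a difficulty known as weight transport \citep{grossberg1987}. \citet{lillicrap2016} discovered that networks can learn without it: one may pass the error backward through a matrix that is drawn at random once and never changed. The resulting method, \emph{feedback alignment} (FA), does not follow the gradient of the training error, and that error can rise during training. Its convergence therefore calls for an explanation.

\citet{garg2022} gave one for low-rank matrix factorization. They follow the alignment between forward and backward weights direction by direction, and show that each rise in the loss uses up some of a limited supply of misalignment. In this paper we show that it is enough to follow a single number.

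\paragraph{Problem formulation and contributions.}
Fix a target $Y_{n\times m}$ and a feedback matrix $C_{r\times m}$. We seek $Z_{n\times r}$ and $W_{r\times m}$ for which $\hat Y=ZW$ is close to $Y$ in Frobenius norm. The FA dynamics are
\begin{equation}\label{eq:fa}
\frac{dZ}{dt}=(Y-\hat Y)C^T,\qquad \frac{dW}{dt}=Z^T(Y-\hat Y).
\end{equation}
Gradient flow has $W^T$ in place of $C^T$. In FA*, the second factor is the least-squares solution at every instant:
\begin{equation}\label{eq:fastar}
\frac{dZ}{dt}=(Y-\hat Y)C^T,\qquad W=(Z^TZ)^{-1}Z^TY.
\end{equation}
The convergence theorem of \citet[Theorem 1]{garg2022} concerns \eqref{eq:fastar} started at any $Z(0)$ of full column rank. It says that $\|(Y-\hat Y(t))C^T\|_F^2$ tends to zero, and that its minimum over $t\le T$ is at most $\epsilon$ whenever
\begin{equation}\label{eq:old}
T\ \ge\ \frac{24}{\epsilon}\cdot
\frac{\sigma_1(Y)\,\sigma_1(C)\,\sigma_1(Z(0))^6\sqrt{r\min(m,n)}}{\sigma_r(Z(0))^5}.
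\end{equation}
Our contributions are as follows.
\begin{enumerate}
\item We give a short, self-contained proof of this theorem, under the same hypotheses and with a smaller bound on $T$ (Section~\ref{sec:convergence}).
\item We show that the argument also applies in discrete time, with no restriction on the step size (Section~\ref{sec:convergence}).
\item We reprove the lower bound on the error of feedback alignment when $r<\rank(Y)$, using one matrix inequality and second moments (Section~\ref{sec:stationary}).
\end{enumerate}
Complete proofs are in the appendix. The proof of the main theorem is Appendix~\ref{app:main}, which can be read by itself.

\paragraph{Notation.}
We write $\ip{A}{B}=\Tr(A^TB)$, and $\norm{A}_F$ for the associated norm. The singular values of $A$ are $\sigma_1(A)\ge\sigma_2(A)\ge\cdots$, its pseudoinverse is $A^+$, and $P_A=AA^+$ is the orthogonal projection onto its column space. Throughout,
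\[
M=YC^T,\qquad R=(Y-\hat Y)C^T .
\]

\section{Related Work}

\paragraph{Feedback alignment.}
\citet{lillicrap2016} proved convergence of FA for two-layer linear networks started at zero. \citet{baldi2018} treated general starting points; we refer to the account of their argument in \citet[Appendix E]{garg2022}. It uses the potential $\frac12\|WC^T\|_F^2-\ip{Z}{M}$, together with a separate proof that $Z$ is bounded. This is the closest precedent for our proof, whose potential is the second of these two terms. Other convergence results cover deep linear networks with decoupled coordinates \citep{girotti2021} and very wide networks \citep{song2021}. \citet{robertson2024} derive a conservation law for FA in ReLU networks.

For FA*, the only earlier proof we know is that of \citet{garg2022}. Both identities that we use have counterparts there. They observe that $Z^TZ$ is conserved, and they compute the derivative of an alignment matrix. When $Z^TZ=I$, the trace of their formula is our second identity. What we add is the observation that this scalar identity already gives the theorem. The rest of their argument becomes unnecessary, including the splitting of residual rows by Rayleigh quotient, the bound on the total increase of the loss, and the bound on the time spent decreasing slowly.

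\paragraph{Classical tools.}
Playing a growing inner product against a controlled norm is the idea of the perceptron convergence proof \citep{novikoff1962}. Passing from an integrable loss to a vanishing one is the lemma of \citet{barbalat1959}, whose short proof we include. The matrix $P_MY$ in Section~\ref{sec:stationary} is the output of the randomized range finder \citep{halko2011} with sketch $C^T$.

\section{Convergence}\label{sec:convergence}

Our main result holds for every $Y$ and $C$. No randomness is involved.

\begin{theorem}\label{thm:main}
If $Z(0)$ has full column rank, then FA* \eqref{eq:fastar} has a unique solution for all $t\ge0$, and
\begin{equation}\label{eq:integral}
\int_0^\infty \norm{R(t)}_F^2\,dt\ \le\ 2\norm{Z(0)}_F\norm{YC^T}_F .
\end{equation}
For every $\epsilon>0$, we have $\min_{t\le T}\norm{R(t)}_F^2\le\epsilon$ whenever
\begin{equation}\label{eq:new}
T\ \ge\ \frac{2}{\epsilon}\norm{Z(0)}_F\norm{YC^T}_F .
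\end{equation}
In addition, $\norm{R(t)}_F^2\to0$ as $t\to\infty$.
\end{theorem}

The proof is in Appendix~\ref{app:main}. To compare the two time bounds, note that
\[
\norm{Z(0)}_F\le\sqrt r\,\sigma_1(Z(0)),\qquad
\norm{YC^T}_F\le\sigma_1(C)\norm{Y}_F\le\sqrt{\min(m,n)}\,\sigma_1(Y)\sigma_1(C).
\]
So the right side of \eqref{eq:old} is at least $12\kappa^5$ times the right side of \eqref{eq:new}, where $\kappa=\sigma_1(Z(0))/\sigma_r(Z(0))\ge1$. Theorem~\ref{thm:main} thus contains the theorem of \citet{garg2022}.

The mechanism is easiest to see with one hidden unit.

\begin{example}
Let $r=1$, so that $Z$ and $M\neq0$ are vectors, and suppose the angle $\theta$ between them starts in $(0,\pi)$. The velocity $R$ is the component of $M$ perpendicular to $Z$. Hence $Z$ keeps its length and turns toward $M$:
\[
\norm{R}_F^2=\norm{M}_F^2\sin^2\theta,\qquad
\frac{d}{dt}\cos\theta=\frac{\norm{M}_F}{\norm{Z}_F}\sin^2\theta .
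\]
The loss $\norm{R}_F^2$ rises while $\theta$ is obtuse and falls afterward, but $\cos\theta$ increases to $1$ throughout. The integral of the loss equals $\norm{Z}_F\norm{M}_F(1-\cos\theta(0))$. Taking $\theta(0)$ close to $\pi$ shows that the constant $2$ in \eqref{eq:integral} cannot be lowered.
\end{example}

The same picture holds for every $r$. Since $\hat Y=P_ZY$, the FA* dynamics are $dZ/dt=R=(I-P_Z)M$. The velocity is an orthogonal projection of a fixed matrix, and so
\begin{equation}\label{eq:key}
Z^TR=0,\qquad \ip{R}{M}=\norm{R}_F^2 .
\end{equation}
The first identity keeps $\norm{Z}_F$ constant. The second says that $\ip{Z}{M}$ grows at the rate $\norm{R}_F^2$. A linear function is bounded on a sphere, so only a finite amount of loss can accumulate. We never need to know when the loss goes up or down.

The potential is itself a measure of alignment. We have $Z^TM=(Z^TZ)WC^T$, so if $Z(0)^TZ(0)=I$, then $\ip{Z}{M}=\ip{W}{C}$ at all times. In that case \emph{the loss is exactly the rate at which the forward weights align with the feedback weights}.

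\paragraph{Comparison with FA.}
Under \eqref{eq:fa}, $Z^TR$ need not vanish. From $M=R+ZWC^T$ and $\frac{d}{dt}(WC^T)=Z^TR$, one gets
\[
\frac{d}{dt}\ip{Z}{M}=\norm{R}_F^2+\frac{d}{dt}\,\frac12\norm{WC^T}_F^2 ,
\]
which is the identity of \citet{baldi2018}. For FA*, the relation $Z^TR=0$ removes the extra term and also makes boundedness immediate.

\paragraph{Finite step sizes.}
An implementation of FA* takes steps of some size $\eta>0$:
\begin{equation}\label{eq:discrete}
Z_{k+1}=Z_k+\eta R_k,\qquad R_k=(I-P_{Z_k})M .
\end{equation}
The norm of $Z_k$ now grows, but too slowly to keep up with the inner product, just as for the perceptron.

\begin{theorem}\label{thm:discrete}
Let $Z_0$ have full column rank and let $\eta>0$ be arbitrary. Then every iterate of \eqref{eq:discrete} has full column rank, and
\[
\eta\sum_{k=0}^\infty\norm{R_k}_F^2\ \le\ 2\norm{Z_0}_F\norm{M}_F+\eta\norm{M}_F^2 .
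\]
In particular, $R_k\to0$.
\end{theorem}

The proof is in Appendix~\ref{app:discrete}.

\section{Understanding the stationary points}\label{sec:stationary}

We now ask what feedback alignment converges to. A stationary point of FA or FA* is a pair $(Z,W)$ with
\begin{equation}\label{eq:stationary}
(Y-ZW)C^T=0,\qquad Z^T(Y-ZW)=0 .
\end{equation}
In this section the entries of $C$ are independent $\mathcal N(0,1)$ variables.

\paragraph{Characterization of stationary points.}
The description of stationary points below is due to \citet[Lemma 1]{garg2022}. We state it together with its consequence for trajectories.

\begin{lemma}\label{lem:char}
For almost every $C$, each solution of \eqref{eq:stationary} has $ZW=P_MY$, and each FA* trajectory with $Z(0)$ of full column rank has $\hat Y(t)\to P_MY$. If $r\ge\rank(Y)$, then $P_MY=Y$ almost surely.
\end{lemma}

The proof is in Appendix~\ref{app:char}.

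\paragraph{Optimality of the solution.}
By Lemma~\ref{lem:char}, the factorization is exact when $r\ge\rank(Y)$. For smaller $r$ it can be far from the best one. The next statement is the separation theorem of \citet{garg2022}, with explicit constants. Their proof takes $2000\le r\le n/40001$.

\begin{theorem}\label{thm:sep}
Let $2000\le r\le n/10^4$ and $m\ge n$. Suppose $Y$ has $r$ singular values equal to $1/\sqrt{2r}$ and $n-r$ equal to $1/\sqrt{2(n-r)}$. With probability at least $0.99$, every solution of \eqref{eq:stationary} has $\norm{ZW-Y}_F^2\ge0.74$. The best rank-$r$ approximation has squared error $0.5$.
\end{theorem}

The proof is in Appendix~\ref{app:sep}. Gradient flow from a Gaussian initialization attains the optimal error almost surely. \citet{garg2022} take this fact from \citet{bah2022}, and we do not reprove it.

The reason for the gap is that the two groups of singular values contribute equally, on average, to $M^TM$. As a result, the projection $P_M$ puts at most about half of its trace on the top $r$ directions. The original proof checks this one Gram--Schmidt vector at a time. We get it at once from the inequality $1/x\ge1-x/4$, applied to a matrix.

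\section{Linear neural networks}

As noted by \citet{garg2022}, a two-layer linear network with input matrix $X$ satisfying $X^TX=I$ and outputs $O=XY$ is the same problem in different notation. Indeed, $\norm{XZW-O}_F=\norm{ZW-Y}_F$ and $X^T(O-XZW)=Y-ZW$, so the error and the updates agree with those above. All of our statements therefore apply to such networks.

\section{Conclusion}

FA* converges because $Z$ stays on a sphere while advancing in the fixed direction $YC^T$. This observation gives the theorem of \citet{garg2022}, removes the condition number from its time bound, and carries over to arbitrary step sizes. It depends on the first layer being linear. It would be interesting to know whether some comparable potential exists when the hidden units are nonlinear and the last layer is still kept optimal.

\begin{thebibliography}{99}

\bibitem[Bah et~al.(2022)]{bah2022}
B.~Bah, H.~Rauhut, U.~Terstiege, and M.~Westdickenberg.
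Learning deep linear neural networks: Riemannian gradient flows and convergence to global minimizers.
\emph{Information and Inference}, 11(1):307--353, 2022.

\bibitem[Baldi et~al.(2018)]{baldi2018}
P.~Baldi, P.~Sadowski, and Z.~Lu.
Learning in the machine: Random backpropagation and the deep learning channel.
\emph{Artificial Intelligence}, 260:1--35, 2018.

\bibitem[Barb\u{a}lat(1959)]{barbalat1959}
I.~Barb\u{a}lat.
Syst\`emes d'\'equations diff\'erentielles d'oscillations non lin\'eaires.
\emph{Revue de Math\'ematiques Pures et Appliqu\'ees}, 4:267--270, 1959.

\bibitem[Garg and Vempala(2022)]{garg2022}
S.~Garg and S.~S. Vempala.
How and when random feedback works: A case study of low-rank matrix factorization.
In \emph{AISTATS}, PMLR 151:4070--4108, 2022. arXiv:2111.08706.

\bibitem[Girotti et~al.(2021)]{girotti2021}
M.~Girotti, I.~Mitliagkas, and G.~Gidel.
Convergence analysis and implicit regularization of feedback alignment for deep linear networks.
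arXiv:2110.10815, 2021.

\bibitem[Grossberg(1987)]{grossberg1987}
S.~Grossberg.
Competitive learning: From interactive activation to adaptive resonance.
\emph{Cognitive Science}, 11(1):23--63, 1987.

\bibitem[Halko et~al.(2011)]{halko2011}
N.~Halko, P.-G. Martinsson, and J.~A. Tropp.
Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions.
\emph{SIAM Review}, 53(2):217--288, 2011.

\bibitem[Lillicrap et~al.(2016)]{lillicrap2016}
T.~P. Lillicrap, D.~Cownden, D.~B. Tweed, and C.~J. Akerman.
Random synaptic feedback weights support error backpropagation for deep learning.
\emph{Nature Communications}, 7:13276, 2016.

\bibitem[Novikoff(1962)]{novikoff1962}
A.~B.~J. Novikoff.
On convergence proofs on perceptrons.
In \emph{Symposium on the Mathematical Theory of Automata}, 12:615--622, 1962.

\bibitem[Robertson and Koyejo(2024)]{robertson2024}
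Z.~Robertson and O.~Koyejo.
Implicit regularization in feedback alignment learning mechanisms for neural networks.
In \emph{ICML}, 2024. arXiv:2306.01870.

\bibitem[Song et~al.(2021)]{song2021}
G.~Song, R.~Xu, and J.~Lafferty.
Convergence and alignment of gradient descent with random backpropagation weights.
In \emph{NeurIPS}, 2021. arXiv:2106.06044.

\end{thebibliography}

\appendix

\section{PROOF OF THEOREM \ref{thm:main}}\label{app:main}

With $M=YC^T$ and $P_Z=Z(Z^TZ)^{-1}Z^T$, the dynamics \eqref{eq:fastar} read
\[
\frac{dZ}{dt}=R=(I-P_Z)M .
\]
The right side is a smooth function of $Z$ on the open set of matrices of full column rank, so there is a unique local solution. Let $\ell=\norm{R}_F^2$.

\paragraph{Step 1: the norm is conserved.}
Since $Z^T(I-P_Z)=0$, we have $\frac{d}{dt}(Z^TZ)=R^TZ+Z^TR=0$. So $Z(t)$ stays in
\[
\mathcal K=\{Z:\ Z^TZ=Z(0)^TZ(0)\},
\]
a compact set of matrices of full column rank. The solution therefore exists for all $t\ge0$, and $\norm{Z(t)}_F=\norm{Z(0)}_F$.

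\paragraph{Step 2: the loss is integrable.}
Since $I-P_Z$ is an orthogonal projection, $\frac{d}{dt}\ip{Z}{M}=\ip{(I-P_Z)M}{M}=\ell$. By Cauchy--Schwarz and Step 1,
\[
T\min_{t\le T}\ell(t)\ \le\ \int_0^T\ell(t)\,dt\ =\ \ip{Z(T)-Z(0)}{M}\ \le\ 2\norm{Z(0)}_F\norm{M}_F .
\]
This proves \eqref{eq:integral} and the claim for $T$ as in \eqref{eq:new}. (If $T=0$ is allowed in \eqref{eq:new}, then $M=0$ and $\ell\equiv0$.)

\paragraph{Step 3: the loss tends to zero.}
By the chain rule, $d\ell/dt$ is a continuous function of $Z\in\mathcal K$, so $|d\ell/dt|\le L$ for some constant $L>0$. Then $\ell(t+s)\ge\ell(t)-Ls$ for $s\ge0$. Integrating over $0\le s\le\ell(t)/L$ gives
\[
\frac{\ell(t)^2}{2L}\ \le\ \int_t^\infty\ell(s)\,ds ,
\]
and the right side tends to zero by Step 2. \qed

\section{PROOF OF THEOREM \ref{thm:discrete}}\label{app:discrete}

The identities \eqref{eq:key} hold at each iterate, so
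\[
Z_{k+1}^TZ_{k+1}=Z_k^TZ_k+\eta^2R_k^TR_k,\qquad
\ip{Z_{k+1}}{M}=\ip{Z_k}{M}+\eta\norm{R_k}_F^2 .
\]
The first equation shows that full column rank is preserved. Fix $K$, and put $x=\eta\sum_{k<K}\norm{R_k}_F^2$, $a=\norm{Z_0}_F$ and $b=\norm{M}_F$. Summing over $k<K$ gives $\norm{Z_K}_F^2=a^2+\eta x$ and
\[
x-ab\ \le\ x+\ip{Z_0}{M}\ =\ \ip{Z_K}{M}\ \le\ b\sqrt{a^2+\eta x}.
\]
Either $x\le ab$, or we may square to get $x^2-2abx\le\eta b^2x$. In both cases $x\le2ab+\eta b^2$. Now let $K\to\infty$. \qed

\section{PROOF OF LEMMA \ref{lem:char}}\label{app:char}

Let $Y=U\Sigma V^T$ be the thin singular value decomposition. Then $M=U\Sigma(V^TC^T)$, and $V^TC^T$ is a $\rank(Y)\times r$ standard Gaussian matrix. Almost surely, therefore, $\rank(M)=\min(r,\rank(Y))$. We claim that in this event every $n\times r$ matrix $Z$ satisfies
\begin{equation}\label{eq:stability}
\norm{P_MY-P_ZY}_F\ \le\ \sqrt2\,\sigma_1(Y)\norm{(I-P_Z)P_M}_F .
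\end{equation}
If $r\ge\rank(Y)$, then $M$ and $Y$ have the same column space. So $P_MY=Y$ and $P_MY-P_ZY=(I-P_Z)P_MY$, which gives \eqref{eq:stability}. Otherwise $\rank(M)=r\ge\rank(Z)$, and \eqref{eq:stability} follows from
\[
\norm{P_M-P_Z}_F^2\ \le\ 2r-2\Tr(P_ZP_M)\ =\ 2\norm{(I-P_Z)P_M}_F^2 .
\]

Whenever $Z^T(Y-ZW)=0$, we have $ZW=P_ZY$, and hence $(I-P_Z)P_M=RM^+$. So the right side of \eqref{eq:stability} is zero at a stationary point. Along FA* it tends to zero, by Theorem~\ref{thm:main}. \qed

\section{PROOF OF THEOREM \ref{thm:sep}}\label{app:sep}

Let $N=n-r$. The optimal squared error is $\sum_{i>r}\sigma_i(Y)^2=0.5$, by the Eckart--Young theorem. Since $\norm{Y}_F^2=1$, Lemma~\ref{lem:char} shows that almost surely every stationary point has squared error $1-\norm{P_MY}_F^2$. We must show that $\norm{P_MY}_F^2\le0.26$ with probability at least $0.99$.

\paragraph{Step 1: reduction to a trace.}
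Write $Y=U\Sigma V^T$ with $U$ an $n\times n$ orthogonal matrix. Then
\[
H:=\sqrt2\,U^TM=\begin{pmatrix}G_1/\sqrt r\\ G_2/\sqrt N\end{pmatrix},
\]
where $G_1$ and $G_2$ are independent standard Gaussian matrices of sizes $r\times r$ and $N\times r$. Put $S_1=G_1^TG_1/r$, $S_2=G_2^TG_2/N$ and $S=S_1+S_2=H^TH$, which is almost surely invertible. We have $U^TP_MU=HS^{-1}H^T$. The first $r$ diagonal entries of this matrix sum to $\tau:=\Tr(S_1S^{-1})\ge0$, and the others sum to $\Tr(S_2S^{-1})=r-\tau$. Hence
\begin{equation}\label{eq:captured}
\norm{P_MY}_F^2=\frac{\tau}{2r}+\frac{r-\tau}{2N}\ \le\ \frac{\tau}{2r}+\frac{r}{2N}.
\end{equation}

\paragraph{Step 2: removing the inverse.}
For $x>0$ we have $1/x-(1-x/4)=(x-2)^2/(4x)\ge0$, so $S^{-1}\succeq I-S/4$. Since $S_2\succeq0$, it follows that $r-\tau\ge\Tr\bigl(S_2(I-S/4)\bigr)$. Substituting $S_i=I+D_i$ and expanding gives
\begin{equation}\label{eq:tau}
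\tau\ \le\ \frac r2+\frac{\xi+\norm{D_2}_F^2}{4},\qquad
\text{where }\ \xi=\Tr(S_2D_1)-\Tr(D_2).
\end{equation}

\paragraph{Step 3: second moments.}
Let $D=G^TG/k-I$, where $G$ is a $k\times r$ standard Gaussian matrix, and let $B$ be a fixed symmetric matrix. Diagonalizing $B$ and using $\operatorname{Var}(\chi^2_k)=2k$ gives
\[
\E\Tr(BD)=0,\qquad \E\bigl[\Tr(BD)^2\bigr]=\frac{2\norm{B}_F^2}{k}.
\]
Summing over an orthonormal basis of the symmetric matrices gives $\E\norm{D}_F^2=r(r+1)/k$. In particular $\E\norm{S_2}_F^2=r+r(r+1)/N$. Conditioning on $S_2$, we find
\[
\E\,\xi^2=\frac{2\,\E\norm{S_2}_F^2}{r}+\frac{2r}{N}=2+\frac{4r+2}{N}\le3 .
\]
By Markov's inequality, with $r\ge2000$ and $N\ge9999r$,
\[
\Pr[\xi>0.02r]\le\frac{7500}{r^2}<0.002,\qquad
\Pr\bigl[\norm{D_2}_F^2>0.02r\bigr]\le\frac{50(r+1)}{N}<0.006 .
\]
Outside these two events, \eqref{eq:tau} gives $\tau\le0.51r$. Then \eqref{eq:captured} gives $\norm{P_MY}_F^2\le0.255+1/19998<0.26$. \qed

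\end{document}
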